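# A SHORT PROOF OF CONVEXITY AND STAR-SHAPEDNESS FOR SINGLE-ENTRY GAS PIPELINES AND TREES WITH FEASIBLE ZERO LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary gas flow on a tree with one entry, non-negative loads, pressure bounds at the nodes and fixed compression ratios. If the zero load is feasible, then the set of feasible loads is star-shaped with respect to the origin, and it is convex if the tree is a path. We prove this in a few lines, starting from the model equations. Without compressors, these are the theorems of Gugat, Schultz and Schuster under their original assumptions. With compressors, a network with four nodes shows that the published assumptions do not suffice, and we give a corrected condition.

*2020 Mathematics Subject Classification.* Primary: 90B10; Secondary: 52A30, 90C15.

*Key words and phrases.* Gas networks, stationary states, feasible loads, convexity, star-shapedness, compressor stations.

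## 1. Introduction and motivation

This paper concerns the shape of the set $M$ of loads that a stationary gas network can serve within its pressure bounds.

For Gaussian loads, the probability of $M$ can be computed by the spheric-radial decomposition (see [1, 3]), which intersects $M$ with many rays. If $M$ is convex, each intersection is a single interval. With this motivation, Gugat, Schultz and Schuster proved the following theorem for the model described in Section 2.

**Theorem 1.1 (see [2], Theorems 3.4 and 4.2).** *Consider a tree-structured network with a single entry, non-negative loads and no compressor edges. Assume that*
$$p_i^{\max}\ge p_j^{\min}\qquad\text{for all nodes } i,j. \tag{1}$$

*(i) If the graph is linear, then $M$ is convex.*

*(ii) For every such tree, $M$ is star-shaped with respect to $0$.*

The proof of (i) in [2] starts from a characterization of $M$ quoted from [1]. It expands the pressure loss at a convex combination of two loads, bounds the mixed terms in two further lemmas, and then checks three families of inequalities. For compressors it uses eleven families quoted from [3] and two more lemmas.

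We simplify the description of $M$ first, so that two loads never have to be compared. Feasibility means that certain intervals, one for each node, have a common point. This gives one inequality for each ordered pair of nodes. On a linear graph, under (1), each of these either holds automatically or is an upper bound on a sum of squares of linear forms. Convexity follows at once. The argument also covers compressors with fixed ratios, once (1) is read as the statement $0\in M$.

Several ingredients are known. Our Lemma 2.1, which we prove in full, is a compact form of [1, Corollary 1] and [3, Theorem 5]. The latter already divides squared pressures by products of compression ratios. Pairwise inequalities of this kind are also used for bookings in [4]. The link between (1) and the zero load is noted in [2, Remark 1], and the signs that we exploit appear within the estimates of [2]. For trees without compressors and with a prescribed inlet pressure, a redundant inequality is used to obtain convexity in [7, Lemma 5]. Star-shapedness rests on the usual scaling argument, see [6, Lemma 4.2], [2, Section 4] and, for adjustable compression ratios, [5, Theorem 3]. Our contribution is the direct proof of convexity, the joint treatment of pipes and compressors, and a correction.

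The correction concerns Theorems 3.7 and 4.3 of [2], the versions of Theorem 1.1 with compressors. We do not prove them as printed, because in that form they are false (Example 1). We prove their conclusions under the assumption $0\in M$, which is also necessary for star-shapedness with respect to $0$.

Section 2 contains the model and the characterization of $M$. Section 3 treats convexity and Section 4 star-shapedness. No proof depends on a cited result.

## 2. Mathematical modeling

### 2.1. Description of the model

We use the model of [2]. Let $G$ be a tree with nodes $0,\dots,n$, directed away from the entry node $0$. For $k=1,\dots,n$, edge $k$ leads from a node $f(k)<k$ to node $k$. The graph is *linear* if $f(k)=k-1$ for all $k$. Let $P_j$ be the set of edges on the path from $0$ to $j$, so that $P_0=\emptyset$.

A load vector $b\in\mathbb R^n_{\ge0}$ lists the withdrawals at the nodes $1,\dots,n$. Conservation of mass requires the edge flows to satisfy $q_j-\sum_{k:f(k)=j}q_k=b_j$ for $j=1,\dots,n$. Solving from the leaves to the root gives the unique flow
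$$q_k(b)=\sum_{j:\,k\in P_j} b_j\ \ge 0 .$$
The pressures have to satisfy
$$p_k^2=u_k\,p_{f(k)}^2-\phi_k\,q_k(b)^2\qquad(k=1,\dots,n), \tag{2}$$
$$p_j^{\min}\le p_j\le p_j^{\max}\qquad(j=0,\dots,n), \tag{3}$$
where $0\le p_j^{\min}\le p_j^{\max}$ are given. On a pipe, $u_k=1$ and $\phi_k\ge0$, and (2) is the Weymouth equation. On a compressor edge, $\phi_k=0$ and $u_k>0$ is the fixed ratio of the squared pressures. The feasible set is
$$M=\{\,b\in\mathbb R^n_{\ge0}\mid \text{(2) and (3) have a solution } p\,\}.$$
In [2] the entry load $-(b_1+\dots+b_n)$ is included as an extra coordinate. This injective linear map affects neither convexity nor star-shapedness with respect to $0$.

### 2.2. Characterization of the feasible loads

For each node $j$ put
$$U_j=\prod_{k\in P_j}u_k,\qquad \ell_j=\frac{(p_j^{\min})^2}{U_j},\qquad h_j=\frac{(p_j^{\max})^2}{U_j},\qquad g_j(b)=\sum_{k\in P_j}\frac{\phi_k}{U_k}\,q_k(b)^2 .$$
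Without compressors all $U_j$ equal $1$.

**Lemma 2.1.** *A vector $b\in\mathbb R^n_{\ge0}$ belongs to $M$ if and only if*
$$g_j(b)-g_i(b)\le h_i-\ell_j\qquad\text{for all } i,j\in\{0,\dots,n\}. \tag{4}$$

*Proof.* In the variables $x_j=p_j^2/U_j$, the bounds (3) read $\ell_j\le x_j\le h_j$. Dividing (2) by $U_k=u_kU_{f(k)}$ gives $x_k=x_{f(k)}-(\phi_k/U_k)\,q_k(b)^2$ for all $k$, or equivalently $x_j=x_0-g_j(b)$ for all $j$. So $b\in M$ if and only if some number $x_0$ lies in all the intervals
$$[\,\ell_j+g_j(b),\ h_j+g_j(b)\,].$$
Such a number exists if and only if no left endpoint exceeds a right endpoint, which is (4). □

Taking $b=0$, we obtain
$$0\in M\quad\Longleftrightarrow\quad h_i\ge \ell_j\ \text{ for all } i,j. \tag{5}$$
Without compressors, the condition on the right is exactly (1).

## 3. Convexity of the feasible set for linear graphs

**Theorem 3.1.** *Let $G$ be linear, with or without compressor edges, and let $0\in M$. Then $M$ is convex. It consists of the vectors $b\in\mathbb R^n_{\ge0}$ with*
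$$\sum_{k=i+1}^{j}\frac{\phi_k}{U_k}\,(b_k+\dots+b_n)^2\le h_i-\ell_j\qquad(0\le i<j\le n). \tag{6}$$

*Proof.* Here $P_j=\{1,\dots,j\}$ and $q_k(b)=b_k+\dots+b_n$. For $j\le i$, inequality (4) always holds, since its left side is non-positive and its right side is non-negative by (5). For $j>i$, it is (6). The left side of (6) is a non-negative combination of squares of linear forms, hence a convex function of $b$. Thus $M$ is an intersection of convex sets. □

By (5), this proves Theorem 1.1 (i).

**Remark 1.** The same proof gives convexity if each loss $\phi_kq^2$ in (2) is replaced by a convex function $\psi_k:[0,\infty)\to[0,\infty)$ of $q$ with $\psi_k(0)=0$.

The rest of this section compares the assumption $0\in M$ with the one made in [2] for compressors. Deleting the compressor edges splits the tree into subgraphs. The *first node* of a subgraph is its node closest to the entry. For a compressor edge $k$, let $S_k$ be the subgraph with first node $k$, and let $r(k)$ be the first node of the subgraph containing $f(k)$. On a linear graph, condition (27) of [2] reads
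$$(p_k^{\max})^2\ge u_k\,(p_{r(k)}^{\max})^2\qquad\text{for every compressor edge } k. \tag{7}$$
For such a graph, Theorems 3.7 and 4.3 of [2] assert that (1) and (7) imply convexity and star-shapedness with respect to $0$, respectively. The next example refutes both assertions.

**Example 1.** Take the linear graph with $n=3$. Edges $1$ and $3$ are pipes with $\phi_1=1$ and $\phi_3=6$, and edge $2$ is a compressor with $u_2=2$. Let
$$p^{\min}=(6,1,1,1),\qquad p^{\max}=(7,7,10,8).$$
Then (1) holds, and (7) holds because $10^2\ge2\cdot7^2$. The loads $(2,0,0)$ and $(0,0,1)$ are feasible, with squared pressures $(36,32,64,64)$ and $(36,35,70,64)$, respectively. Every feasible load satisfies
$$64\ \ge\ p_3^2\ =\ 2p_0^2-2q_1^2-6q_3^2\ \ge\ 72-2q_1^2-6q_3^2,$$
and therefore $q_1^2+3q_3^2\ge4$. The midpoint $(1,0,\tfrac12)$ of the two loads has $q_1=\tfrac32$ and $q_3=\tfrac12$, so $q_1^2+3q_3^2=3$. Hence $M$ is not convex. The zero load is infeasible as well, so the non-empty set $M$ is not star-shaped with respect to $0$.

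The reason is that (7) only constrains the first node behind a compressor. The proof in [2] treats its inequality (13) by analogy with its inequality (11). In the example this would require $h_3\ge\ell_0$, whereas $h_3=32$ and $\ell_0=36$. For compressors that do not lower the pressure, it is enough to impose (7) on whole subgraphs.

**Lemma 3.2.** *Let $G$ be a tree with $u_k\ge1$ for all $k$. Assume (1) and*
$$(p_j^{\max})^2\ge u_k\,(p_{r(k)}^{\max})^2\qquad\text{for every compressor edge } k \text{ and every node } j \text{ of } S_k. \tag{8}$$
*Then $0\in M$. In particular, if $G$ is also linear, then $M$ is convex.*

*Proof.* Let $c=\max_j(p_j^{\min})^2$. Since $U_j\ge1$, we have $\ell_j\le c$ for all $j$. In the subgraph containing the entry, $U_j=1$, so $h_j\ge c$ by (1). For $j$ in $S_k$ we have $U_j=u_kU_{r(k)}$, so (8) says $h_j\ge h_{r(k)}$, where $r(k)<j$. By induction, $h_j\ge c$ for all $j$. Now apply (5) and Theorem 3.1. □

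**Remark 2.** Conditions (7) and (8) coincide if the upper pressure bound is constant on each subgraph. In that case, with $u_k\ge1$, Theorem 3.7 of [2] is correct as printed. The assumption $0\in M$ is not necessary for convexity: for a single pipe, $M$ is an interval whatever the bounds are.

## 4. Star-shapedness of the feasible set for trees

We begin with the intersections of $M$ with rays from the origin. The following lemma contains [2, Lemma 4.4]. The scaling idea is the one used there, but only the single family (4) has to be considered.

**Lemma 4.1.** *Let $G$ be a tree, with or without compressor edges. For every $b\in\mathbb R^n$, the set $\{t\ge0\mid tb\in M\}$ is a possibly empty interval.*

*Proof.* If $b$ has a negative component, the set is contained in $\{0\}$. Otherwise, by Lemma 2.1, it is defined by the inequalities
$$t^2\,\bigl(g_j(b)-g_i(b)\bigr)\le h_i-\ell_j .$$
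Each left side is monotone in $t\ge0$. So each inequality defines an interval, and their intersection is an interval. □

**Theorem 4.2.** *Let $G$ be a tree, with or without compressor edges. If $0\in M$, then $M$ is star-shaped with respect to $0$.*

*Proof.* For $b\in M$, the interval of Lemma 4.1 contains $0$ and $1$, and hence all of $[0,1]$. □

By (5), this proves Theorem 1.1 (ii). With compressors, the theorem applies for instance under the assumptions of Lemma 3.2.

**Remark 3.** A set that is star-shaped with respect to $0$ contains $0$. Thus the inequalities $h_i\ge\ell_j$ in (5) are necessary and sufficient for this property of $M$. In particular, Theorem 4.2 covers every network for which the conclusion of [2, Theorem 4.3] is true.

## 5. Conclusion

On a single-entry tree with non-negative loads and fixed compression ratios, feasibility is described by the one family of inequalities (4). The zero load is feasible exactly when all the right sides are non-negative. In that case, star-shapedness with respect to the origin follows from the homogeneity of the left sides. On a linear graph, convexity follows because each left side is non-positive or convex. This gives the theorems of [2] without compressors at full strength, and those with compressors in corrected form.
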